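\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\allowdisplaybreaks
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\mean}{\mathbf{E}}
\newcommand{\boole}[1]{\mathbf{1}\{#1\}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Sandwich bounds for the recurrence time:\\
Exact series tests and the role of the entropy rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a stationary ergodic process over a finite alphabet, the recurrence
time of a block of length $k$ eventually lies between $\rho_k/(kQ_k)$
and $1/(\rho_kP_k)$. Here $\rho_k$ is any positive summable sequence,
$P_k$ is the probability of the block, and $Q_k$ is its conditional
probability given an infinite context (Kontoyiannis) or a certain
exponentially long context (D\k{e}bowski). We determine how far this
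sandwich can be tightened for non-increasing $\rho_k$. If the entropy
rate is positive then the factor $1/k$ can be deleted, and summability
is then necessary for either bound to hold for all such processes. If
the entropy rate is zero then D\k{e}bowski's finite-context sandwich is
optimal as it stands, including the factor $1/k$: for each non-summable
$\rho_k$, a generic process violates both bounds infinitely often.
\end{abstract}

\section{Introduction}

An estimate drawn from the Markov inequality and the Borel-Cantelli
lemma comes cheaply, so one seldom expects it to be the last word. This
article examines two such estimates, which enclose the recurrence time
of a stationary process
\cite{Kac47,WynerZiv89,Kontoyiannis98,Debowski18,Debowski23}. The upper
one will turn out to be exact. The lower one loses a factor equal to the
block length when the entropy rate is positive, but it is exact for
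finite contexts when the entropy rate vanishes.

Let $(X_i)_{i\in\mathbb Z}$ be a stationary process over a $D$-ary
alphabet, $D\ge2$, with blocks $X_j^k:=(X_j,\ldots,X_k)$ and Shannon
entropy rate $h$. Logarithms are natural unless a base is shown. The
recurrence time, written $R^{(1)}_k$ in \cite{Debowski23}, is
\begin{align}
R_k:=\inf\{i\ge1: X_{i+1}^{i+k}=X_1^k\}.
\end{align}
Given context lengths $n_k\in\mathbb N\cup\{\infty\}$, we compare it with
the random variables
\begin{align}
P_k&:=P(X_1^k), & Q_k&:=P(X_1^k|X_{k+1}^{k+n_k}).
\end{align}

Let us review what is known for ergodic processes. The
Wyner-Ziv/Ornstein-Weiss theorem \cite{WynerZiv89,OrnsteinWeiss93} says
that
\begin{align}
\label{WZOW}
\lim_{k\to\infty}k^{-1}\log R_k=h\quad\text{a.s.}
\end{align}
Behind this limit there is a finer statement. If $\rho_k>0$ and
$\sum_k\rho_k<\infty$ then almost surely, for all large $k$,
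\begin{align}
\label{Old}
\frac{\rho_k}{kQ_k}<R_k<\frac{1}{\rho_kP_k}.
\end{align}
The upper bound comes from Kac's identity $\mean R_kP_k=1$ \cite{Kac47}.
The lower bound is due to Kontoyiannis \cite{Kontoyiannis98} for
$n_k=\infty$. In this form it is empty for $h=0$, since then $Q_k=1$.
D\k{e}bowski \cite{Debowski18,Debowski23} made the context finite. His
\cite[Proposition 1]{Debowski23} is (\ref{Old}) with
\begin{align}
\label{Context}
n_k&=N_k-k, & N_k&:=\max\{N:N\log N\le D^k\}.
\end{align}
The factor $1/k$ arises from a harmonic sum over exponentially many lags.

We are not aware of a sharper almost sure bound for general ergodic
processes. Kontoyiannis's method has been carried over to waiting times
and entropy production \cite{Cristadoro22a,Cristadoro22b}. Exact series
tests for early recurrence are available for special systems, including
the fair coin \cite{ChangWuWu19}. Downarowicz and Lacroix
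\cite{DownarowiczLacroix11} showed that, for a typical partition,
occurrences of blocks of many lengths come in bursts separated by long
gaps. Their theorem concerns distributions for single lengths $k$ rather
than an almost sure envelope.

Our aim is to find the exact envelope. We need two conventions. First, a
\emph{gauge} is a non-increasing sequence of positive numbers. By Cauchy
condensation, if a gauge $\rho_k$ is non-summable then so are
$\min\{\rho_k,1/k\}$ and $\rho_{\ell k}$ for each $\ell\in\mathbb N$.
Second, a property holds for a \emph{generic} process if it holds on a
dense $G_\delta$ subset of the space of stationary laws over the given
alphabet, with the weak topology.

There are three results. The first one improves (\ref{Old}).

\begin{theorem}
\label{theoOne}
Consider a stationary ergodic process over a $D$-ary alphabet with
$h>0$. Let $n_k$ be eventually non-decreasing and let
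$\liminf_k k^{-1}\log n_k$ be greater than $h$ or at least $\log D$. For
each summable gauge $\rho_k$, almost surely, for all large $k$,
\begin{align}
\label{New}
\frac{\rho_k}{Q_k}<R_k<\frac{1}{\rho_kP_k}.
\end{align}
\end{theorem}
\noindent\emph{Remark:} No mixing is assumed. The theorem covers
$n_k=\infty$, the context (\ref{Context}), and contexts of length about
$e^{(h+\epsilon)k}$. For $n_k=\infty$ the lower bound is trivial when
$h=0$, so with the infinite context the factor $1/k$ is never needed.

The next result shows that nothing more can be gained for $h>0$.

\begin{theorem}
\label{theoTwo}
Let $\rho_k$ be a non-summable gauge.
\begin{enumerate}
\item For the fair coin, almost surely $R_k\le\rho_k/Q_k$ for infinitely
many $k$.
\item There is a stationary ergodic binary process with $h>0$ for which
almost surely $R_k>1/(\rho_kP_k)$ for infinitely many $k$.
\end{enumerate}
\end{theorem}
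\noindent\emph{Remark:} The first claim is a translation of
\cite{ChangWuWu19}. The new part is the second one.

Theorem \ref{theoOne} may suggest that the factor $1/k$ is merely an
artifact of the proof. For finite contexts this is false.

\begin{theorem}
\label{theoThree}
Let $\rho_k$ be a non-summable gauge. Let $n_k$ be finite with
$\liminf_k k^{-1}\log n_k>0$, as in (\ref{Context}). A generic process
over a $D$-ary alphabet is ergodic, has $h=0$, and almost surely
satisfies each of the inequalities
\begin{align}
\label{Violation}
R_k&<\frac{\rho_k}{kQ_k}, & R_k&>\frac{1}{\rho_kP_k}
\end{align}
for infinitely many $k$.
\end{theorem}
\noindent\emph{Remark:} Thus, for the context (\ref{Context}) and a gauge
$\rho_k$, either half of (\ref{Old}) holds for all ergodic processes if
and only if $\rho_k$ is summable. Taking $\rho_k=k^{-1-\epsilon}$ and
$\rho_k=k^{-1}$, we also obtain the almost sure bounds
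\begin{align}
\liminf_{k\to\infty}\frac{\log(R_kQ_k)}{\log k}&\ge
\begin{cases}-1,&h>0,\\-2,&h=0,\end{cases}
&
\limsup_{k\to\infty}\frac{\log(R_kP_k)}{\log k}&\le1,
\end{align}
in which every constant is attained. Our results do not concern the
bounds of \cite{Debowski23} for the repetition time.

The article proceeds as follows. Section \ref{secTight} tightens the
lower bound for $h>0$. Section \ref{secUpper} constructs a process with
late recurrences, and Section \ref{secLower} constructs one with early
recurrences. Section \ref{secFinal} derives the three theorems.

\section{Tightening the lower bound}
\label{secTight}

The usual proof of (\ref{Old}) fixes the length and sums over lags. We
fix the lag and sum over lengths, using a stopping time in the manner of
Ville's maximal inequality \cite{Ville39}. For $a\in\mathbb N$, put
\begin{align}
F_a:=\{P(X_1^a|X_{a+1}^\infty)\le1/2\}.
\end{align}

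\begin{lemma}
\label{lemStop}
For a stationary process, non-decreasing $n_k$, $a,i\in\mathbb N$, and
$q>0$,
\begin{align}
\label{Stop}
\sum_{k\ge a:\ n_k\ge i}
P\left(F_a,\ X_1^k=X_{i+1}^{i+k},\ Q_k\le q\right)\le2aq.
\end{align}
\end{lemma}
\begin{proof}
Consider the decreasing events $M_k:=\{X_{1-k}^0=X_{i+1-k}^i\}$ and put
\begin{align}
Y_k&:=P(M_k|X_1^\infty), & Z_k&:=P(M_k|X_1^{n_k}),
\end{align}
where $Y_0=1$. The event $M_k$ says that $X_{1-k}^0$ equals one specific
string, namely the $i$-periodic continuation of $X_1^i$ to the left.
Shift the $k$-th event in (\ref{Stop}) by $k$ positions. On $M_k$, the
variable $Q_k$ becomes $Z_k$ and the event $F_a$ becomes
$Y_k\le Y_{k-a}/2$. Hence the sum equals
\begin{align}
\label{StopTwo}
\mean\sum_{k\ge a:\ n_k\ge i}Y_k\boole{Z_k\le q,\ Y_k\le Y_{k-a}/2}.
\end{align}
Let $\tau$ be the least $k\ge a$ with $n_k\ge i$ and $Z_k\le q$. Within
each residue class of $k$ modulo $a$, the first non-zero term is at most
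$Y_\tau$ and each further one is at most half of the preceding one. So
(\ref{StopTwo}) is at most $2a\mean Y_\tau\boole{\tau<\infty}$. Since
$n_k$ is non-decreasing, the event $\tau=k$ is determined by $X_1^{n_k}$.
Therefore
$\mean Y_\tau\boole{\tau<\infty}=\mean Z_\tau\boole{\tau<\infty}\le q$.
\end{proof}

\begin{proposition}
\label{propTight}
Consider a stationary ergodic process over a $D$-ary alphabet with
$h>0$, non-decreasing $n_k$, and a summable gauge $\rho_k$. Almost
surely, for all large $k$,
\begin{align}
R_k>\min\{n_k,\rho_k/Q_k\}.
\end{align}
\end{proposition}
\begin{proof}
Put $q_i:=\rho_j/i$ for $D^{2j-2}\le i<D^{2j}$. Then
$\sum_iq_i\le(1+2\log D)\sum_j\rho_j<\infty$. By Lemma \ref{lemStop} and
the Borel-Cantelli lemma, almost surely on $F_a$ only finitely many
pairs $(k,i)$ satisfy
\begin{align}
n_k\ge i,\qquad X_1^k=X_{i+1}^{i+k},\qquad Q_k\le q_i.
\end{align}
The ergodic theorem gives $-a^{-1}\log P(X_1^a|X_{a+1}^\infty)\to h>0$,
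so $P(\bigcup_aF_a)=1$. By (\ref{WZOW}), eventually $R_k<D^{2k}$. Thus,
for large $k$, condition $R_k\le n_k$ implies
$Q_k>q_{R_k}\ge\rho_k/R_k$.
\end{proof}

\noindent\emph{Remark:} We follow \cite{Debowski23} in letting the block
grow towards its context. In \cite{Kontoyiannis98} it grows away from a
fixed infinite context, which after time reversal means using blocks
$X_{1-k}^0$. The factor $1/k$ can be deleted there too. Indeed, stopping
gives $P(\bigcup_k(M_k\cap\{Y_k\le q_i\}))\le q_i$, so only finitely many
lags are exceptional, whereas the recurrence times diverge if $h>0$.

\section{Saturating the upper bound}
\label{secUpper}

We want $R_kP_k$ to reach $1/\rho_k$ with probability of order $\rho_k$,
which is the most that Kac's identity allows. Moreover, this has to
happen on essentially different events for different $k$. We will tie
blocks to the digits of a binary counter, so that the change of a
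suitable digit suspends the occurrences of a block for a long time.
Longer blocks will be tied to higher digits. The link is polynomial
interpolation, much as in threshold secret sharing \cite{Shamir79}.

\begin{lemma}
\label{lemPascal}
Let $f(x):=\sum_{l=1}^N\theta_l\binom{x}{l-1}\bmod2$, where
$\theta_l\in\{0,1\}$. Fix $x\ge0$, $j\le N$, and
$\theta_{j+1},\ldots,\theta_N$. Then
$(\theta_1,\ldots,\theta_j)\mapsto(f(x),\ldots,f(x+j-1))$ is a bijection
of $\{0,1\}^j$.
\end{lemma}
\begin{proof}
These values determine the forward differences $\Delta^{l-1}f(x)$ for
$l\le j$. Such a difference equals $\theta_l$ plus a combination of
$\theta_{l+1},\ldots,\theta_N$. So we can solve successively for
$\theta_j,\ldots,\theta_1$.
\end{proof}

The next lemma distributes a divergent series among well separated
stages.

\begin{lemma}
\label{lemParameters}
Let $\sigma_k\le1/k$ be a non-summable gauge. There are powers of two
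$b_i$, $g_i$, $1/p_i$ such that, with $J_i:=2^{b_i}$,
\begin{gather}
b_1\ge2^{20},\qquad b_{i+1}\ge2^{J_i^2},\qquad 4\le g_i\le b_i,\qquad
1/b_i\le p_i\le1/4,\\
\sum_ip_i=\infty,\qquad\sum_i\frac{p_i}{g_i}\le\frac1{16},\qquad
\sum_{j:\ b_i^2\le g_ij<J_i}\sigma_{g_ij}\ge p_i.
\end{gather}
\end{lemma}
\begin{proof}
Let $t_1:=2^{20}$ and $t_{r+1}:=2^{t_r/2}$. The intervals
$[t_r^2,2^{t_r})$ tile a half-line. Keep one residue class of $r$ modulo
$3$ on which the total mass of $\sigma_k$ is infinite. Then drop the
intervals of mass below $t_r^{-1/2}$, which removes a finite mass. Let
$b_i$ enumerate the remaining $t_r$. The growth condition follows from
$t_{r+2}\ge2t_{r+1}^4$.

Put $a_i:=\min\{1,\sum_{b_i^2\le k<J_i}\sigma_k\}$ and
$S_i:=1+a_1+\cdots+a_i\le i+1$. Choose $g_i\in[4S_i,8S_i)$ and
$p_i\in(a_i/(2g_i),a_i/g_i]$. The remaining claims follow from
$16(i+1)\le b_i^{1/2}$, the Abel-Dini relations $\sum_ia_i/S_i=\infty$
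and $\sum_ia_i/S_i^2\le1$, and the monotonicity of $\sigma_k$.
\end{proof}

\begin{proposition}
\label{propUpper}
For each non-summable gauge $\rho_k$ there is a stationary ergodic
process over four letters with $h>0$ such that
\begin{align}
P\Bigl(\limsup_{k\to\infty}\rho_kR_kP_k=\infty\Bigr)\ge\frac1{16}.
\end{align}
\end{proposition}
\begin{proof}
Dividing $\min\{\rho_{3k},1/k\}$ by one plus its $k$-th partial sum, we
get a non-summable gauge $\sigma_k\le1/k$ with $\sigma_k=o(\rho_{3k})$.
Take the parameters from Lemma \ref{lemParameters}.

\medskip\noindent\emph{Step 1: The counter.}
Let $\omega$ be a $2$-adic integer with independent fair digits. Position
$n\in\mathbb Z$ has the \emph{address} $\omega+n$. An interval of $2^m$
positions is \emph{aligned} if the lowest $m$ digits of its first address
vanish. As in a Toeplitz sequence \cite{JacobsKeane69}, all positions are
initially vacant and are filled periodically in stages. We describe
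stage $i$, omitting the subscript $i$.

Call $j$ \emph{admissible} if $b^2\le gj<J$ and $\sigma_{gj}\ge J^{-2}$.
The admissible $j$ form an interval, with largest element $N$, and
\begin{align}
\label{Admissible}
\sum_{j\text{ admissible}}\sigma_{gj}\ge p-1/J\ge p/2.
\end{align}
Put $u_j:=\lceil\log_2(p/\sigma_{gj})\rceil\in[1,2b]$ for admissible $j$
and $u_j:=1$ for smaller $j$. This sequence is non-decreasing. Define
also
\begin{align}
z_j:=(g-1)j-1+u_j,\qquad\beta:=b+3,\qquad s:=\log_2(1/p).
\end{align}
Going upwards from the least significant digit, we divide an address
into the following groups:
\begin{itemize}
\item $\beta$ \emph{offset digits};
\item $s$ \emph{switch digits};
\item digits $\theta_1,\ldots,\theta_N$ and $\zeta_1,\ldots,\zeta_{z_N}$,
each list in increasing significance, interleaved so that exactly $z_j$
of the $\zeta$'s lie below $\theta_j$;
\item one digit $\chi$.
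\end{itemize}
These are $d=\beta+s+gN+u_N<J^2$ digits in total. Hence
\begin{align}
\label{Separation}
2^{d_i+1}\le b_{i+1}.
\end{align}
A \emph{line} is an aligned interval of length $b^2/2$. A \emph{page} is
an aligned interval of length $2^\beta=8J$. All digits except the offset
digits are constant on a page. A page is \emph{special} if its switch
digits all equal $1$. Its \emph{colour} is
$\chi+\boole{\text{the page is special}}\bmod2$.

\medskip\noindent\emph{Step 2: The process.}
The alphabet is $\{0,1,\mathsf a,\mathsf b\}$. Stage $i$ makes two
entries.

First, a \emph{header} in letters $\mathsf a,\mathsf b$ is written in the
first $\beta+1$ or $\beta+2$ vacant positions of each line. It spells the
offset digits of the start of the line, the colour of the page, and
possibly one padding letter $\mathsf a$. Its length is chosen so that
the headers of stages $1,\ldots,i$ together occupy an odd number of
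positions in a line. The positions that are vacant after this entry are
called \emph{open}.

Second, the open positions of each special page are numbered
$0,1,2,\ldots$, and number $gx$ receives the bit $f(x)$ of Lemma
\ref{lemPascal}, computed from the digits $\theta_l$ of this page.

Everything written up to stage $i$ has period $2^{d_i}$, which divides
$b_{i+1}$. The stages together fill a set of density at most
$\sum_i(4/b_i+p_i/g_i)\le1/2$. Thus a header fits within the first $4b$
positions of its line. The open positions form a set of period $b^2/2$
and density at least $1/2$.

Finally, the positions that are never filled receive independent fair
bits. The resulting process $X$ is a factor of the product of the binary
odometer and a Bernoulli shift, so it is stationary and ergodic.
Conditioning on $\omega$ shows that $h\ge\frac12\log2$.

\medskip\noindent\emph{Step 3: Discarding later stages.}
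Let $X^{(i)}$ be the process in which all positions vacant after stage
$i$ receive independent fair bits. From now on, digits refer to the
address of position $1$ unless stated otherwise. For $l>i$, divide the
stage-$l$ line containing position $1$ into aligned intervals of length
$b_l$. Let $G_i$ be the event that, for every $l>i$, position $1$ lies
neither in the first four of these intervals nor in the last one. Then
$P(G_i)\ge1-\sum_l10/b_l\ge1/2$. By (\ref{Separation}), the event $G_i$
involves neither the lowest $d_i$ digits nor the $\theta$'s of any stage.

Put $L:=2^{d_i+1}$. On $G_i$, for each $l>i$, the interval $[1,L]$ lies
in one stage-$l$ line and misses its header. So stage $l$ writes there at
most $L\le b_l\le N_l$ consecutive values of its function $f$, where
$N_l$ is the number $N$ of that stage. Their places and arguments are
determined by digits below the $\theta$'s of stage $l$. Given those
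digits and $G_i$, the values are independent fair bits by Lemma
\ref{lemPascal}. Filling the vacancies of $[1,L]$ stage after stage, we
conclude that, given the lowest $d_i$ digits and $G_i$, the block $X_1^L$
has the same law as the corresponding block of $X^{(i)}$ given these
digits. In particular, for each string $w$ of length $k\le L$,
\begin{align}
\label{Half}
P(X_1^k=w)\ge\tfrac12P\bigl((X^{(i)})_1^k=w\bigr).
\end{align}

\medskip\noindent\emph{Step 4: Favourable addresses.}
For admissible $j$, let $E_j$ be the event
\begin{align}
\zeta_{z_j-u_j}=0,\qquad\zeta_{z_j-u_j+1}=\cdots=\zeta_{z_j}=1.
\end{align}
Since $z_j-u_j$ increases strictly, any two of these events are disjoint
or independent. Moreover $P(E_j)\ge\sigma_{gj}/(4p)$, so their
probabilities add up to some $S\ge1/8$ by (\ref{Admissible}). The second
moment inequality yields $P(\bigcup_jE_j)\ge S/(1+S)\ge1/9$.

Let $A_i$ be the event that some $E_j$ occurs, that $\theta_j=0$ for the
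least such $j$, and that position $1$ lies in the first half of a special
page. Then $P(A_i)\ge p_i/36$. The events $A_i$ involve disjoint sets of
digits, so they are independent.

Fix the lowest $d_i$ digits so that $A_i$ holds, and let $j$ be as above.
Let $k$ be the least length for which $[1,k]$ contains $gj$ open
positions. Then $b^2\le gj\le k\le3gj<3J$. Hence $[1,k]$ contains a
whole line and lies within one page. In the process $X^{(i)}$, its open
positions carry $j$ consecutive values of $f$ and $(g-1)j$ fair bits.
Write $w:=(X^{(i)})_1^k$.

\medskip\noindent\emph{Step 5: The block is probable.}
The string $w$ can also appear on a non-special page. It suffices that
the offset digits are the same, that $\chi$ is opposite, and that $gj$
fair bits take the right values. By (\ref{Half}),
\begin{align}
\label{Probable}
P(X_1^k=w)\ge\tfrac12\cdot2^{-\beta}\cdot(1-p)\cdot\tfrac12\cdot2^{-gj}
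\ge2^{-\beta-gj-3}.
\end{align}

\medskip\noindent\emph{Step 6: The block recurs late.}
The digit $\theta_j$ has place value $2^m$, where
\begin{align}
m=\beta+s+(j-1)+z_j=\beta+s+gj+u_j-2.
\end{align}
Suppose that $w$ recurs in $X^{(i)}$ at a lag $1\le n\le2^m$. Since
$\theta_j=0$, the addresses of positions $1$ and $n+1$ agree above
$\theta_j$.

The letters $\mathsf a,\mathsf b$ occupy a set of period $b^2/2$, which
is a power of two, with an odd number of points per period. Its least
period is therefore $b^2/2$, so $b^2/2$ divides $n$. Comparing the
headers of a whole line, we see that $2^\beta$ divides $n$ and that both
pages have the same colour. As $\chi$ is unchanged, the second page is
special too. Now Lemma \ref{lemPascal} shows that
$\theta_1,\ldots,\theta_j$ are unchanged.

So the two addresses differ only in $\zeta_1,\ldots,\zeta_{z_j}$. The
number formed by these digits has increased, and its top $u_j$ digits
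were already equal to $1$. This leaves at most
$2^{z_j-u_j}=2^{(g-1)j-1}$ possible lags. For each of them, $(g-1)j$ fair
bits must agree with those on another page. Thus, with conditional
probability at least $1/2$, the string $w$ does not recur at any lag up
to $2^m$.

Let $B_i$ be the part of $A_i\cap G_i$ on which $R_k>2^m$ for the process
$X$. Since $2^m+k\le L$, Step 3 gives $P(B_i)\ge P(A_i)/4$. On $B_i$,
inequality (\ref{Probable}) gives
\begin{align}
\rho_kR_kP_k>\rho_k2^{s+u_j-5}\ge\frac{\rho_{3gj}}{32\sigma_{gj}},
\end{align}
which tends to infinity with $i$. Finally, $\sum_iP(B_i)=\infty$ and
$P(B_i\cap B_l)\le P(A_i)P(A_l)\le16P(B_i)P(B_l)$ for $i\ne l$. By the
Kochen-Stone lemma \cite{KochenStone64}, these two properties imply that
infinitely many $B_i$ occur with probability at least $1/16$.
\end{proof}

\section{Saturating the lower bound}
\label{secLower}

Lemma \ref{lemStop} indicates where a very early recurrence can hide: the
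block must begin in a stretch that is almost determined by what follows.
We create such stretches by copying, as in the Lempel-Ziv code
\cite{ZivLempel77}. A copy of length $K$ that covers position $1$ has
about $K$ possible right ends, and its lag may range over about $K$
orders of magnitude. These two factors account for the exponent $2$.

Fix $0<c\le1/20$. For a \emph{level} $j$, define
\begin{align}
K_j:=4^j,\qquad I_j:=\mathbb Z\cap(2^{cK_j/2},2^{cK_j}],\qquad
\lambda_j(i):=\frac{\boole{i\in I_j}}{iH_j},
\end{align}
where $H_j:=\sum_{i\in I_j}1/i$. We use a finite set of levels, with
weights satisfying
\begin{align}
\label{Weights}
p_j\ge j^{-2},\qquad\frac1{200}\le\sum_jp_j\le\frac1{100}.
\end{align}
Throughout this section, all levels exceed a sufficiently large
threshold that depends only on $c$. In particular, $H_j\ge cK_j/4\ge1$.

Take independent fair bits $B_t$ and, independently of them, independent
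\emph{marks} $\xi_j(t)\in\{0\}\cup I_j$, where $t\in\mathbb Z$ and
\begin{align}
P(\xi_j(t)=i)=\pi_j(i):=p_j\lambda_j(i)/K_j,\qquad i\in I_j.
\end{align}
Let $s_j(t)$ be the first non-zero value among
$\xi_j(t),\ldots,\xi_j(t+K_j-1)$, or $0$ if there is none. Then
$P(s_j(t)\ne0)\le p_j$. Let $\phi$ be the composition of the maps
$\phi_j(t):=t+s_j(t)$, the highest level being applied first. Our
stationary process is
\begin{align}
\label{Copy}
X_t:=B_{\phi(t)}.
\end{align}
Observe that $X_{k+1}^\infty$ does not depend on marks at positions
$t\le k$.

\begin{lemma}
\label{lemMerge}
For $\kappa(i):=P(\phi(0)=\phi(i))$ and each level $j$, we have
\begin{align}
\sum_{i\ne0}\kappa(i)&\le\frac1{32}, &
\sum_{i\in I_j}\kappa(i)&\le3.1\,p_j+2^{-cK_j}.
\end{align}
\end{lemma}
\begin{proof}
Put $\check\lambda_l(i):=\lambda_l(-i)$ and
$\nu_l:=\lambda_l+\check\lambda_l+\lambda_l*\check\lambda_l$. This
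symmetric measure has mass $3$, atoms at most $3\cdot2^{-cK_l/2}$, and
support in $[-2^{cK_l},2^{cK_l}]$. Two positions get different shifts
only if exactly one of them uses a mark or if they use different marks.
Hence
\begin{align}
\label{Difference}
P(s_l(t')-s_l(t)=i)\le p_l\nu_l(i),\qquad i\ne0.
\end{align}
By the independence of levels, $\kappa$ is dominated by the convolution
of all measures $\delta_0+p_l\nu_l$. Its mass outside $0$ is at most
$e^{0.03}-1<1/32$.

Expand this convolution and group the terms by the highest level $l$ for
which $p_l\nu_l$ is chosen. Group $l$ has mass at most $3.1\,p_l$ and
atoms at most $3.1\,p_l2^{-cK_l/2}$. For $l<j$, its support does not
reach $I_j$. For $l>j$, its atoms are at most $3.1\,p_l2^{-2cK_j}$,
whereas $\card I_j\le2^{cK_j}$. This yields the second bound.
\end{proof}

\begin{lemma}
\label{lemMatches}
Fix a level $j$ and put $n:=K_j/2$. Let $M$ be the number of $i\in I_j$
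with $X_1^n=X_{i+1}^{i+n}$. Then
\begin{gather}
\label{FewMatches}
\mean\min\{M,n\}\le13p_j,\\
\label{NoMatch}
P\left(X_1^n=X_{i+1}^{i+n}\text{ for some }0<|i|\le2^{cK_j}\right)\le1/7.
\end{gather}
\end{lemma}
\begin{proof}
First, we show that
\begin{align}
\label{Sources}
P\bigl(\card\phi(\{1,\ldots,n\})<n/2\bigr)\le n^{-2}.
\end{align}
Apply the maps $\phi_l$ one after another. The set $S$ to which $\phi_l$
is applied has at most $n$ points and is independent of the marks of
level $l$. If $K_l>\sqrt n$ then, by (\ref{Difference}), the map $\phi_l$
is injective on $S$ except with probability $3n^2p_l2^{-c\sqrt n/2}$.

There are at most $j$ levels with $K_l\le\sqrt n$. At such a level, the
cardinality drops by at most $\sum_{t\in S}\boole{s_l(t)\ne0}$. These
indicators are independent within each residue class modulo $K_l$. By
Hoeffding's inequality for such sums \cite[Theorem 2.1]{Janson04}, their
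sum exceeds $p_ln+x$ with probability at most $\exp(-2x^2/(nK_l))$. Take
$x=n/(4j)$. Outside an event of probability
$je^{-\sqrt n/(8j^2)}+n^22^{-c\sqrt n/2}\le n^{-2}$, the total drop is at
most $n/100+n/4$. This proves (\ref{Sources}).

Call a lag $i\ne0$ \emph{linked} if $\phi(t)=\phi(t+i)$ for at least
$n/4$ positions $t\in[1,n]$. By the Markov inequality, this has
probability at most $4\kappa(i)$. Condition on all marks. Suppose that
$\card\phi(\{1,\ldots,n\})\ge n/2$ and that $i$ is not linked. Then the
non-trivial equations $B_{\phi(t)}=B_{\phi(t+i)}$, $t\in[1,n]$, involve
at least $n/4$ distinct bits, so their rank is at least $n/8$. Thus a
match at lag $i$ has conditional probability at most $2^{-K_j/16}$.

Put $\epsilon:=2\cdot2^{cK_j-K_j/16}$. By Lemma \ref{lemMerge}, the
left-hand sides of (\ref{FewMatches}) and (\ref{NoMatch}) are at most
\begin{align}
n^{-1}+\epsilon+12.4\,p_j+4\cdot2^{-cK_j}
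\qquad\text{and}\qquad n^{-2}+\epsilon+1/8.
\end{align}
Since $p_j\ge j^{-2}$ and $j$ is large, both claims follow.
\end{proof}

\begin{proposition}
\label{propLower}
Let $\rho_k$ be a non-summable gauge, $0<c\le1/20$, and
$k_0\in\mathbb N$. There is a stationary binary process such that, for
every choice of context lengths with $n_k\ge2^{3ck}$ for $k\ge k_0$,
\begin{align}
P\left(R_kQ_k<\rho_k/k\text{ for some }k\ge k_0\right)\ge\frac1{2000}.
\end{align}
\end{proposition}
\begin{proof}
Put $p_j:=\min\{cK_j\rho_{K_j}/2000,\,1/200\}$. By condensation,
$\sum_jp_j=\infty$, also after deleting the terms below $j^{-2}$. So we
can choose finitely many arbitrarily large levels, with $K_j\ge2k_0$,
that satisfy (\ref{Weights}). Consider the process (\ref{Copy}).

Fix a level $j$. Below, $k$ ranges over $(K_j/2,K_j]$ and $i$ ranges over
$I_j$. Let $A_{k,i}$ be the event that
\begin{align}
X_{k+1}\ne X_{i+k+1}\quad\text{and}\quad
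X_{i+1}^{i+k}\ne X_{i'+1}^{i'+k}\text{ for all }i'\in I_j\setminus\{i\}.
\end{align}
As $k\le i<n_k$ for all $i\in I_j$, both $A_{k,i}$ and $X_{i+1}^{i+k}$
are determined by the context $X_{k+1}^{k+n_k}$. Lemma \ref{lemMerge} and
(\ref{NoMatch}) give $P(A_{k,i})\ge(1-\kappa(i))/2-1/7\ge1/3$. Define
\begin{align}
V_{k,i}:=\mathbf 1_{A_{k,i}}\,
P\left(X_1^k=X_{i+1}^{i+k}\,\middle|\,X_{k+1}^{k+n_k}\right).
\end{align}
Among the pairs $(k,i)$ for which $A_{k,i}$ and $X_1^k=X_{i+1}^{i+k}$
both hold, no $k$ and no $i$ appears twice. Hence
$\sum_{k,i}\mean V_{k,i}\le13p_j$ by (\ref{FewMatches}). The Markov
inequality yields
\begin{align}
\label{Markov}
\sum_{k,i}\pi_j(i)P\bigl(V_{k,i}>300\pi_j(i)\bigr)\le\frac{13p_j}{300}.
\end{align}

Next, let $U_{k,i}$ be the event that all marks $\xi_l(t)$ with $l\ge j$
and $t\in[1,k+K_l)\cup[i+1,i+k+K_l)$ vanish, with no condition on
$\xi_j(k)$. Then $P(U_{k,i})\ge1-4\sum_lp_l\ge24/25$. Put
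\begin{align}
E_{j,k,i}:=\{\xi_j(k)=i\}\cap U_{k,i}\cap A_{k,i}
\cap\{V_{k,i}\le300\pi_j(i)\}.
\end{align}
The first event on the right is independent of the intersection of the
other three. Since $\sum_{k,i}\pi_j(i)=p_j/2$, we obtain from
(\ref{Markov}) that
\begin{align}
\sum_{k,i}P(E_{j,k,i})\ge
\frac{p_j}2\left(\frac13-\frac1{25}\right)-\frac{13p_j}{300}
\ge\frac{p_j}{10}.
\end{align}
By the definition of $U_{k,i}$, the events $E_{j,k,i}$ are disjoint, also
across levels. So their union has probability at least $1/2000$.

On $E_{j,k,i}$, the maps of levels $l\ge j$ together send both $t$ and
$t+i$ to $t+i$, for each $t\in[1,k]$. Therefore $X_1^k=X_{i+1}^{i+k}$,
which implies $R_k\le i$ and $Q_k=V_{k,i}$. Consequently,
\begin{align}
R_kQ_k\le\frac{300p_j}{K_jH_j}\le\frac{1200p_j}{cK_j^2}
<\frac{\rho_{K_j}}{K_j}\le\frac{\rho_k}{k}.
\end{align}
\end{proof}

\section{Assembling the theorems}
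\label{secFinal}

To transfer the examples, we spell their letters with long words. Let
$v:=10^r1u1$, where $r\ge3$ and $u$ is a $D$-ary string without $r$
consecutive zeros. Put $\ell:=|v|+2$. Let $Y$ be a stationary process
whose letters are identified with elements of $\{0,1\}^2$. If $Y$ is
binary, we use $00$ and $01$. The \emph{spelled process} $X$ is the
concatenation of the words $vY_k$, where $vY_k$ ends at position
$k':=k\ell-o$. The phase $o$ is uniform on $\{0,\ldots,\ell-1\}$ and
independent of $Y$.

This process is stationary, and it is ergodic if $Y$ is. Its entropy rate
is that of $Y$ divided by $\ell$. The string $10^r1$ occurs only at the
starts of words, so any complete word reveals the phase. Hence, for
$o\le\ell-2$ and $k\ge2$,
\begin{align}
\label{SpellOne}
R^X_{k'}&=\ell R^Y_k, & P^X_{k'}&=P^Y_k/\ell.
\end{align}
If moreover $Y$ is binary and $\ell\le n_{k'}<\infty$ then
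\begin{align}
\label{SpellTwo}
Q^X_{k'}=P\bigl(Y_1^k\bigm|Y_{k+1}^{k+\lfloor n_{k'}/\ell\rfloor}\bigr).
\end{align}

\begin{proof}[Proof of Theorem \ref{theoOne}]
The upper bound is that of (\ref{Old}). By altering finitely many terms,
we may assume that $n_k$ is non-decreasing. If
$\liminf_kk^{-1}\log n_k>h$ then eventually $R_k\le n_k$ by (\ref{WZOW}),
and Proposition \ref{propTight} gives the claim. In the remaining case
$h=\log D$. Then the process is memoryless, $Q_k$ does not depend on
$n_k$, and we may take $n_k=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theoTwo}]
The theorem of Chang, Wu, and Wu \cite{ChangWuWu19}, applied to the
middle-third Cantor set, says the following about the fair coin. If
$\sum_i2^{-k(i)}=\infty$ then almost surely
$X_{i+1}^{i+k(i)}=X_1^{k(i)}$ for infinitely many $i$. Take
$k(i):=\min\{k:2^k\rho_k\ge i\}$, which is finite and tends to infinity.
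Then
\begin{align}
\sum_i2^{-k(i)}=\frac12\sum_k2^{-k}\card\{i:k(i)\le k\}
\ge\frac12\sum_k2^{-k}\lfloor2^k\rho_k\rfloor=\infty.
\end{align}
So $R_k\le2^k\rho_k=\rho_k/Q_k$ infinitely often, which is the first
claim.

For the second claim, fix a binary $v$. Apply Proposition \ref{propUpper}
to the gauge $\rho_{2\ell k}$ and spell the resulting process. By
(\ref{SpellOne}), we get an ergodic binary process with $h>0$ for which
$\limsup_k\rho_{2k}R_kP_k=\infty$ with positive probability. Hence the
event
\begin{align}
E:=\Bigl\{\limsup_{k\to\infty}\rho_{k+s}R_kP_k=\infty
\text{ for all }s\ge0\Bigr\}
\end{align}
has positive probability. The recurrence time of $X_0^k$ is at least
$R_k$, and $P(X_0^k)/P(X_1^k)\to P(X_0|X_1^\infty)>0$ almost surely. Thus
$E$ implies the same event for blocks starting at position $0$. By
ergodicity, $P(E)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theoThree}]
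Periodic laws are dense among stationary laws, and ergodic laws form a
dense $G_\delta$ set \cite{Parthasarathy61}. As the entropy rate is upper
semicontinuous, the laws with $h=0$ form a dense $G_\delta$ set as well.

Choose one of the inequalities (\ref{Violation}). For a stationary law
$\mu$, let $W_m(\mu)$ be the event that it holds for some $k\ge m$, with
$P_k$ and $Q_k$ computed from $\mu$. For a cylinder $A$, put
\begin{align}
O_{A,m}:=\left\{\mu:\mu(A\cap W_m(\mu))>\frac{\mu(A)}{2000}-\frac1m\right\}.
\end{align}
This set is open. Indeed, since $n_k$ is finite and the inequality is
strict, $W_m(\mu)$ is, up to a null set, a countable union of cylinders
of positive measure, each of which lies in $W_m(\mu')$ for all $\mu'$
close enough to $\mu$.

We show that $O_{A,m}$ is dense. Any non-empty open set contains the
periodic law of some string $u_0$ that ends in $1$. Take $r:=|u_0|+2$ and
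let $u$ consist of many copies of $u_0$. For large $\ell$, every process
spelled with $v=10^r1u1$ belongs to this open set, whatever $Y$ is.

For the first inequality, choose $c\le1/20$ and $k_0\ge m+1$ so that
$\lfloor n_{k\ell-o}/\ell\rfloor\ge2^{3ck}$ for all $k\ge k_0$ and all
phases $o$. Take $Y$ from Proposition \ref{propLower} with the gauge
$\rho_{\ell k}/\ell^2$. For the second inequality, take $Y$ from
Proposition \ref{propUpper} with the gauge $\rho_{\ell k}$. Let $\mu$ be
the law of the spelled process. By (\ref{SpellOne}) and (\ref{SpellTwo}),
in either case $W_m(\mu)$ has conditional probability at least $1/2000$
given any phase $o\le\ell-2$. For all phases but a number bounded in
terms of $A$, the coordinates of $A$ avoid the letters of $Y$, so the
phase alone decides whether $A$ occurs. Therefore
\begin{align}
\mu(A\cap W_m(\mu))\ge\frac{\mu(A)}{2000}-O(1/\ell),
\end{align}
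with a constant that depends only on $A$. Thus $\mu\in O_{A,m}$ for large
$\ell$.

By Baire's theorem, a generic $\mu$ lies in all sets $O_{A,m}$, for both
inequalities. The events $W_m(\mu)$ decrease to the event $W$ that the
inequality holds infinitely often. Hence $\mu(A\cap W)\ge\mu(A)/2000$ for
all cylinders $A$, and so for all events $A$. Taking for $A$ the
complement of $W$, we obtain $\mu(W)=1$.
\end{proof}

\end{document}
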